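\documentclass[journal,onecolumn,letterpaper,12pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bEta}{\boldsymbol{\eta}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Order-$2$ Asymptotic Optimality of the Consensus-Based Sequential Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns sequential hypothesis testing in a network where each sensor repeatedly averages its decision statistic with those of its neighbours while new samples arrive. The main theorem of Li and Wang states that, as the error probabilities vanish, the expected stopping time at every sensor stays within a constant of the centralized optimum. We give a short, self-contained proof under the same conditions. It rests on one estimate: when a sensor stops, the distance between the centralized log-likelihood ratio and the rescaled threshold has a bounded exponential moment. The error probabilities and the expected stopping times then follow in one line each. The proof uses no renewal theory, holds for all thresholds, and gives an explicit constant. It also removes a step of the original argument that fails for unbounded log-likelihood ratios.
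\end{abstract}

\section{Introduction}

The sequential probability ratio test (SPRT) decides between two simple hypotheses with the fewest samples on average for its error probabilities \cite{WW48}. Its analysis is easy because its statistic is both a log-likelihood ratio (LLR) and a random walk. The first property controls the errors, and the second controls the stopping time.

In a sensor network without a fusion center, no sensor sees the LLR of all the data. An inexpensive substitute is to keep one number at each sensor, add to it the LLR of each new local sample, and average it with the numbers held by the neighbours. The resulting statistic is neither an LLR nor a random walk. Nevertheless, by the main theorem of Li and Wang \cite[Theorem~2]{LW16}, using it costs only a bounded number of extra samples on average. Our purpose is to prove that theorem simply.

\subsection{Overview}

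Sequential tests in which sampling and averaging run together were studied by Braca \emph{et al.} \cite{Braca10} for hypotheses that approach each other. Sahu and Kar \cite{SK16} treated a fixed Gaussian mean shift and bounded the expected stopping time by a constant multiple of the optimum. Liu and Mei \cite{LM20} later sharpened the Gaussian bounds.

The additive gap for general distributions is due to Li and Wang \cite{LW16}.\footnote{All our references to their statements and proofs are to the preprint \cite{LW16}. We have not examined the journal version \cite{LW18}.} They bound the difference between the local and centralized statistics by a geometrically discounted sum of past LLR norms, and then treat the stopping time and the error probabilities in two separate lemmas. Both lemmas bound the discounted sum at the stopping time by its supremum over all times, and identify that supremum in law with a convergent series. However, the supremum is almost surely infinite when the LLRs are unbounded, as they are for Gaussian samples. In addition, the overshoot of the local statistic is referred to renewal theory without proof. For bounded LLRs neither issue arises, since the discounted sum is bounded by a constant (see, e.g., \cite[Appendix~A.3]{Tsi26}). The difficulty in general is to control the discounted sum at a random time that depends on it.

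The closest general results concern random walks with stationary perturbations. Kim and Woodroofe \cite{KW06} obtain an expansion of the mean first passage time from a nonlinear renewal theorem for non-arithmetic walks. They work with polynomial moments, whereas the error probabilities call for an exponential one. Araman and Glynn \cite{AG06} obtain exponential crossing estimates by renewal and coupling arguments. Their independence assumptions exclude a perturbation built from the past steps of the walk.

\subsection{Contributions}

\begin{itemize}
\item We replace the two lemmas of \cite{LW16}, and the overshoot estimate that they presuppose, by one moment bound (Lemma~\ref{lem:moment}). Its proof consists of a time reversal, H\"older's inequality and a geometric series.
\item We obtain the theorem in non-asymptotic form, with an explicit constant. Lattice and unbounded LLRs need no separate treatment, and the weights may be asymmetric or negative.
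\end{itemize}

Several ingredients are borrowed. The disagreement bound \eqref{eq:disagree}, the Jensen estimate \eqref{eq:jensen}, the use of Wald's two identities and the idea of reversing the discount weights all appear in \cite{LW16}. Reversal at a fixed time is classical for random walks and linear recursions \cite{Feller,Vervaat}, as is counting the visits of a walk by restarting it at the first one \cite{Feller}. Summing over the possible crossing times to control a stopped perturbation is also the starting point of \cite[Theorem~2]{KW06}. What we add is the combination: we reverse each term of that sum separately, after which one random variable dominates the perturbation in all the terms.

Section~II sets up the problem and recalls the centralized lower bound. Section~III states and proves the theorem and discusses its constant. Section~IV concludes.

\section{Problem Statement and Background}

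There are $K\ge2$ sensors, placed at the vertices of an undirected graph. At each time $t=1,2,\ldots$, sensor $k$ observes $X_t^{(k)}$. Under $\cH_i$, $i=0,1$, all the observations are independent and $X_t^{(k)}$ has density $f_i^{(k)}$, where $f_0^{(k)}$ and $f_1^{(k)}$ are positive on the same set. Write
\[
s_t^{(k)}\triangleq\log\frac{f_1^{(k)}(X_t^{(k)})}{f_0^{(k)}(X_t^{(k)})},\qquad
\bs_t\triangleq[s_t^{(1)},\ldots,s_t^{(K)}]^T,\qquad
S_t\triangleq\sum_{j=1}^t\one^T\bs_j .
\]
Thus $S_t$ is the centralized LLR. The total Kullback--Leibler divergences $\cD_1\triangleq\E_1S_1$ and $\cD_0\triangleq-\E_0S_1$ are assumed positive and finite. We write $\E[Y;F]$ for the expectation of $Y$ times the indicator of the event $F$.

A test $(\T,D)$ consists of a stopping time, almost surely finite under both hypotheses, and a decision $D\in\{0,1\}$ based on the data up to $\T$. The error constraints are
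\begin{equation}\label{eq:constraints}
\Prob_0(D=1)\le\alpha,\qquad \Prob_1(D=0)\le\beta .
\end{equation}
Let $N_i(\alpha,\beta)$ be the infimum of $\E_i\T$ over all tests that satisfy \eqref{eq:constraints}, including those that see every sample in the network at once. Neither the centralized SPRT nor any distributed test can do better. Following \cite{FM11,LW16}, we use this notion of optimality.

\begin{definition}
A family of tests satisfying \eqref{eq:constraints} is order-$2$ asymptotically optimal if $\E_i\T-N_i(\alpha,\beta)=O(1)$ for $i=0,1$ as $\alpha,\beta\to0$.
\end{definition}

We need two elementary identities of Wald \cite{Wald47}. For any test and any event $F$ determined by the data up to $\T$,
\begin{align}
\Prob_0(F)&=\E_1[e^{-S_\T};F],\label{eq:lr}\\
\cD_1\E_1\T&=\E_1S_\T\qquad\text{if }\E_1\T<\infty.\label{eq:wald}
\end{align}
They yield his lower bound, whose proof we include for completeness.

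\begin{proposition}\label{prop:lower}
For $\alpha,\beta\in(0,1)$,
\[
\cD_1N_1(\alpha,\beta)\ge(1-\beta)\log\frac1\alpha-\log2,\qquad
\cD_0N_0(\alpha,\beta)\ge(1-\alpha)\log\frac1\beta-\log2 .
\]
\end{proposition}
\begin{proof}
Take a test satisfying \eqref{eq:constraints} with $\E_1\T<\infty$. By \eqref{eq:lr} and Jensen's inequality,
\begin{equation}\label{eq:logsum}
\E_1[S_\T;F]\ge\Prob_1(F)\log\frac{\Prob_1(F)}{\Prob_0(F)} .
\end{equation}
Add this for $F=\{D=1\}$ and $F=\{D=0\}$. Since binary entropy is at most $\log 2$, the sum is at least $(1-\beta)\log(1/\alpha)-\log2$. Now apply \eqref{eq:wald}. The second bound is symmetric.
\end{proof}

\section{Asymptotic Optimality of the Consensus-Based Test via Time Reversal}

Let $\bW\in\mathbb{R}^{K\times K}$ be a weight matrix whose off-diagonal entries vanish outside the edges of the graph. In each time slot, the sensors add their new LLRs to their statistics and then perform $q\ge1$ rounds of averaging. The vector of statistics therefore obeys
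\begin{equation}\label{eq:update}
\bEta_t=\bW^q(\bEta_{t-1}+\bs_t),\qquad\bEta_0=\mathbf{0}.
\end{equation}
Given thresholds $A,B>0$, sensor $k$ stops at
\[
\T^{(k)}\triangleq\inf\{t:\eta_t^{(k)}\notin(-A,B)\}.
\]
It decides $D^{(k)}=1$ if the exit is upward and $D^{(k)}=0$ if it is downward. This is the consensus-algorithm-based distributed SPRT (CA-DSPRT) of \cite{LW16}.

\subsection{Order-$2$ Asymptotic Optimality}

The two conditions are those of \cite{LW16}.

\begin{condition}\label{con1}
$\bW\one=\one$, $\one^T\bW=\one^T$, and the second largest singular value $\sigma_2$ of $\bW$ lies in $(0,1)$.
\end{condition}

\begin{condition}\label{con2}
$\E_i\exp\big(K\sqrt K\,|s_1^{(k)}|\big)<\infty$ for $i=0,1$ and $k=1,\ldots,K$.
\end{condition}

Put $\rho\triangleq\sigma_2^q$ and $V_t\triangleq K\lVert\bs_t\rVert_2$, and define
\[
M\triangleq\max_{i=0,1}\E_ie^{7V_1/5},\qquad
r\triangleq\E_1e^{-S_1/2}=\E_0e^{S_1/2},\qquad
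C\triangleq\frac{2M^{1/(1-\rho)}}{1-r^{1/6}} .
\]
Since $7/5<\sqrt2\le\sqrt K$, we have $7V_1/5\le K\sqrt K\sum_k|s_1^{(k)}|$. Hence $1\le M<\infty$ by Condition~\ref{con2} and independence across sensors. Also $r=\prod_k\int(f_0^{(k)}f_1^{(k)})^{1/2}<1$ by the Cauchy--Schwarz inequality, because the hypotheses differ. So $2\le C<\infty$.

\begin{theorem}\label{thm}
Assume Conditions \ref{con1} and \ref{con2}, and let $k$ be any sensor.

(a) Let $A,B>0$ be any thresholds, and suppose that the CA-DSPRT at sensor $k$ has error probabilities $\alpha,\beta\in(0,1)$. Then
\begin{equation}\label{eq:main}
\E_1\T^{(k)}\le\frac{-\log\alpha+2\log C}{\cD_1},\qquad
\E_0\T^{(k)}\le\frac{-\log\beta+2\log C}{\cD_0},
\end{equation}
and
\begin{equation}\label{eq:gap}
0\le\E_i\T^{(k)}-N_i(\alpha,\beta)\le\frac{\log(2C^2)}{\cD_i},\qquad i=0,1.
\end{equation}
In particular, the CA-DSPRT is order-$2$ asymptotically optimal at every sensor.

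(b) If instead the levels $\alpha,\beta\in(0,1)$ are prescribed, then the thresholds $A=\frac1K\log\frac C\beta$ and $B=\frac1K\log\frac C\alpha$, which do not depend on $k$, give both \eqref{eq:constraints} and \eqref{eq:main}.
\end{theorem}

The remainder in \eqref{eq:main} is
\begin{equation}\label{eq:remainder}
2\log C=2\log\frac{2M}{1-r^{1/6}}+\frac{\sigma_2^q}{1-\sigma_2^q}\,2\log M .
\end{equation}
For given $\bW$ and $q$, this is $\frac{\sigma_2^q}{1-\sigma_2^q}O(1)$ as $\alpha,\beta\to0$, which is the form stated in \cite[Theorem~2]{LW16}. Remark~\ref{rem:q} shows that a term that does not vanish with $\sigma_2^q$ is unavoidable.

The proof uses two lemmas, the first of which is deterministic. Fix $k$, $A$ and $B$, and drop the superscript $(k)$ from $\eta_t$, $\T$ and $D$. Define
\[
\psi_t\triangleq\sum_{j=1}^t\rho^{t-j}V_j=\rho\psi_{t-1}+V_t,\qquad\psi_0\triangleq0 .
\]
Let $\Theta$ be the rescaled threshold that is crossed: $\Theta=KB$ if $D=1$, and $\Theta=-KA$ if $D=0$.

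\begin{lemma}\label{lem:path}
For all $t\ge0$,
\begin{equation}\label{eq:disagree}
|K\eta_t-S_t|\le\rho\psi_t .
\end{equation}
Moreover, $|S_\T-\Theta|\le\psi_\T$ whenever $\T<\infty$.
\end{lemma}
\begin{proof}
The matrix $\bW$ fixes $\one$ and maps $\one^\perp$ into itself. Its singular values are therefore $1$ together with those of its restriction to $\one^\perp$. As $\sigma_2<1$, that restriction has norm $\sigma_2$. With $\bJ\triangleq\one\one^T/K$, it follows that
\[
\lVert(\bW^{qn}-\bJ)\bv\rVert_2=\lVert\bW^{qn}(\bv-\bJ\bv)\rVert_2\le\rho^n\lVert\bv\rVert_2 .
\]
By \eqref{eq:update}, $K\eta_t-S_t$ is the $k$th entry of $K\sum_{j=1}^t(\bW^{q(t-j+1)}-\bJ)\bs_j$. This proves \eqref{eq:disagree}.

Since $|S_t-S_{t-1}|\le V_t$, we also have $|K\eta_{t-1}-S_t|\le\rho\psi_{t-1}+V_t=\psi_t$. So $K\eta_{\T-1}$ and $K\eta_\T$ are both within $\psi_\T$ of $S_\T$, and $\Theta$ lies between them.
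\end{proof}

\begin{lemma}\label{lem:moment}
For $i=0,1$, we have $\E_i\T<\infty$ and $\E_ie^{\psi_\T}\le C$.
\end{lemma}
\begin{proof}
Exchanging the hypotheses changes the signs of the LLRs and swaps $A$ with $B$, but leaves $\T$, $\psi_t$ and $C$ unchanged. So we may take $i=1$. Let
\[
\Psi_t\triangleq\sum_{j=1}^t\rho^{j-1}V_j\ \le\ \Psi\triangleq\sum_{j=1}^\infty\rho^{j-1}V_j .
\]
Reversing the order of $\bs_1,\ldots,\bs_t$ leaves $S_t$ unchanged and turns $\psi_t$ into $\Psi_t$. Hence, for each fixed $t$,
\begin{equation}\label{eq:reverse}
(S_t,\psi_t)\ \text{has the same law as}\ (S_t,\Psi_t).
\end{equation}
By independence and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E_1e^{7\Psi/5}=\prod_{j\ge1}\E_1\Big[\big(e^{7V_j/5}\big)^{\rho^{j-1}}\Big]\le\prod_{j\ge1}M^{\rho^{j-1}}=M^{1/(1-\rho)} .
\end{equation}
If $\tau$ is an almost surely finite stopping time and $n\ge0$, then $S_{\tau+n}-S_\tau$ has the law of $S_n$. H\"older's inequality thus gives
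\begin{equation}\label{eq:holder}
\E_1\exp\Big(\frac{7\Psi}6-\frac{S_{\tau+n}-S_\tau}{12}\Big)
\le\big(\E_1e^{7\Psi/5}\big)^{5/6}\big(\E_1e^{-S_n/2}\big)^{1/6}
\le M^{1/(1-\rho)}r^{n/6}.
\end{equation}

If $\T>n$, then $S_n\le KB+\psi_n$ by \eqref{eq:disagree}. Using \eqref{eq:reverse}, Markov's inequality and \eqref{eq:holder} with $\tau=0$, we get
\[
\Prob_1(\T>n)\le\Prob_1(S_n\le KB+\Psi)\le e^{KB/12}M^{1/(1-\rho)}r^{n/6}.
\]
Therefore $\E_1\T<\infty$.

Now fix $x\in\{-KA,KB\}$, and let $\tau\triangleq\inf\{t\ge1:S_t+\Psi_t\ge x\}$. This is a stopping time, and it is almost surely finite because $S_t\to\infty$ under $\cH_1$. Every $t\ge1$ with $|S_t-x|\le\Psi_t$ satisfies
\begin{equation}\label{eq:visits}
t\ge\tau\qquad\text{and}\qquad S_t-S_\tau\le(x+\Psi_t)-(x-\Psi_\tau)\le2\Psi .
\end{equation}
Consequently,
\begin{align*}
\E_1[e^{\psi_\T};\Theta=x]
&\le\sum_{t\ge1}\E_1\big[e^{\psi_t};\,|S_t-x|\le\psi_t\big]&&\text{by Lemma~\ref{lem:path}}\\
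&=\sum_{t\ge1}\E_1\big[e^{\Psi_t};\,|S_t-x|\le\Psi_t\big]&&\text{by \eqref{eq:reverse}}\\
&\le\sum_{n\ge0}\E_1\big[e^{\Psi};\,S_{\tau+n}-S_\tau\le2\Psi\big]&&\text{by \eqref{eq:visits}}\\
&\le\sum_{n\ge0}M^{1/(1-\rho)}r^{n/6}=\frac C2&&\text{by \eqref{eq:holder}.}
\end{align*}
In the third line, the sum was reindexed by $t=\tau+n$ inside the expectation. In the fourth, the indicator was bounded by $\exp\big((2\Psi-S_{\tau+n}+S_\tau)/12\big)$. Adding the bounds for the two values of $x$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemma~\ref{lem:moment} and Jensen's inequality, $\E_1\psi_\T\le\log C$. Inserting $|S_\T-\Theta|\le\psi_\T$ into \eqref{eq:lr} and \eqref{eq:wald} gives, for all thresholds,
\begin{align}
\Prob_0(D=1)&=\E_1[e^{-S_\T};D=1]\le e^{-KB}\,\E_1e^{\psi_\T}\le Ce^{-KB},\label{eq:error}\\
\cD_1\E_1\T&=\E_1S_\T\le\E_1\Theta+\E_1\psi_\T\le KB\,\Prob_1(D=1)+\log C.\label{eq:delay}
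\end{align}
These bounds and their counterparts with the hypotheses exchanged prove (b). In (a), we have $\Prob_1(D=1)=1-\beta$, and \eqref{eq:error} says that $KB\le\log(C/\alpha)$. So \eqref{eq:delay} yields
\[
\cD_1\E_1\T\le(1-\beta)\log\frac1\alpha+2\log C .
\]
Together with its counterpart under $\cH_0$, this gives \eqref{eq:main} and, by Proposition~\ref{prop:lower}, also \eqref{eq:gap}.
\end{proof}

\subsection{Remarks on the Constant and the Conditions}

Nothing in this subsection is needed for the proof above.

\begin{remark}
In part (a), as in the proofs in \cite{LW16}, $\alpha$ and $\beta$ are the error probabilities that the test attains. They may tend to zero at unrelated rates. In part (b) the test may be more accurate than required. The bounds \eqref{eq:main} still hold without restriction, but comparison with Proposition~\ref{prop:lower} adds $\beta\log(1/\alpha)$ for $i=1$, and $\alpha\log(1/\beta)$ for $i=0$, to the numerator in \eqref{eq:gap}. These terms are bounded unless one level is exponentially small in the reciprocal of the other. The benchmarks $-\log\alpha/\cD_1$ and $-\log\beta/\cD_0$ of \cite[Proposition~1]{LW16} omit the same terms.
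\end{remark}

\begin{remark}\label{rem:q}
Since $M$ and $r$ do not depend on $\bW$ or $q$, further rounds of averaging drive the second term of \eqref{eq:remainder} to zero geometrically. The whole remainder, however, cannot be $\frac{\sigma_2^q}{1-\sigma_2^q}$ times a constant independent of $q$, for this or any other test.

To see this, take binary samples whose LLRs are $\pm1$, and let $\alpha=\beta=e^{-c}$ with $c\in\{\frac32,\frac52,\ldots\}$. Consider any test satisfying \eqref{eq:constraints} with $\E_1\T<\infty$. As $S_\T$ is an integer, $U\triangleq S_\T-c$ satisfies $|U|\ge\frac12$, and hence $U\ge1.1-e^{-U}$. By \eqref{eq:lr}, $\E_1[e^{-U};D=1]\le1$, so $\E_1[S_\T;D=1]\ge(c+1.1)(1-\beta)-1$. By \eqref{eq:logsum} and $\beta<1/e$, we have $\E_1[S_\T;D=0]\ge\beta\log\beta$. Adding the two bounds,
\[
\cD_1\E_1\T\ge-\log\alpha+0.1-(2c+1.1)e^{-c}.
\]
Thus the remainder is at least $0.1-o(1)$, however large $q$ is.
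\end{remark}

\begin{remark}
Both conditions can be relaxed. The number $7/5$ may be replaced by any $\theta>1$ if the H\"older exponent $6$ is replaced by $(\theta+1)/(\theta-1)$. So any exponent larger than $K$ can replace $K\sqrt K$ in Condition~\ref{con2}.

Also, suppose only that $\bW\one=\one$, $\one^T\bW=\one^T$ and $\bW-\bJ$ has spectral radius less than one. This is the condition of Xiao and Boyd \cite{XB04}, whose sufficiency is raised as a question in \cite{LW16}. Then $\lVert\bW^{qn}-\bJ\rVert_2\le c\rho^n$ for some $c\ge1$ and $\rho\in(0,1)$. The proof goes through with $V_t=cK\lVert\bs_t\rVert_2$, provided that the corresponding $M$ is finite. This holds for the Gaussian and Laplacian mean-shift problems.
\end{remark}

\begin{remark}
The other test in \cite{LW16} relays raw samples, and the difficulty addressed here does not arise for it. Each sensor computes the exact LLR of the streams that it receives with fixed delays. Once the longest delay has elapsed, this statistic is a random walk with steps distributed as $S_1$, so the classical analysis of the SPRT applies.
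\end{remark}

\section{Conclusions}

We have derived the order-$2$ asymptotic optimality of the consensus-based sequential test from one fact: at the local stopping time, the centralized LLR is close to the rescaled threshold in the sense of an exponential moment. Reversing the samples separately for each possible stopping time reduces that fact to a geometric series, and Wald's identities do the rest. We have not optimized the constant $C$. It would be interesting to determine the exact limiting gap to the centralized test as a function of $\bW$ and $q$.

\end{document}
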